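# On the Query Complexity of Training Data Reconstruction: A Short Proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mukherjee and Lokam (2023) bound from below the number of queries needed to reconstruct a training sample from an $(\epsilon,\delta)$-DP learner over a compact metric space. We prove their bound in three displayed formulas, for all $\epsilon\ge0$ and $\delta\in[0,1]$, with a better constant and no auxiliary lemmas. The proof integrates the triangle inequality against one explicit function that lies below both output densities. Their theorem also asserts that the bound is minimax optimal in every regime. That assertion fails when $\epsilon$ and $\delta/\epsilon$ both tend to zero. A variation of our argument proves it in the remaining regimes and gives the optimal rate in all of them.

## 1 Introduction

A trained model can reveal the records it was trained on, and differential privacy (DP) is the standard defense. In a data reconstruction attack (DRA), an adversary who knows every record but one tries to recover the missing record from the learner's output (Balle et al., 2022; Guo et al., 2022). Each additional output helps the adversary, so the protection a learner offers can be measured by the number of outputs that an accurate attack requires.

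Mukherjee and Lokam (2023) study this number. Their main result, Theorem 1 of their paper, says that on a compact metric space of diameter $\Delta$, expected squared error $\beta^2$ requires $\Omega(L/\ell)$ queries, where

$$
L=\ln\frac{\Delta^2}{\beta^2},\qquad \ell=\ln\frac{e^\epsilon+1}{2(1-\delta)}.
$$

It also says that this rate is minimax optimal. Their proof passes through hypothesis testing, total variation, optimal couplings and a linear program. We ask: *can the bound be read directly from the definition of privacy?*

### 1.1 Contributions

**A Direct Proof of the Lower Bound.** We prove the lower bound in its full generality from the definition of DP and the triangle inequality. The entire proof is in Section 5.1.

**The Optimal Rate.** The optimality clause cannot be proved for all parameters, because it is false for some. We replace it with the following statement.

**Theorem 1 (DRAs on DP Learners, Informal).** *Against an $(\epsilon,\delta)$-DP learner on a compact metric space, expected squared error $\beta^2$ requires $\Omega(L/\lambda)$ queries, where*

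$$
\lambda=\ln\frac{\cosh(\epsilon/2)}{1-\delta}=\ell-\frac{\epsilon}{2}.
$$

*This rate is minimax optimal. It is always at least $L/\ell$, and it has the same order unless $\epsilon$ and $\delta/\epsilon$ are both small.*

The source paper's separate results on Rényi DP and metric DP are not treated here.

## 2 Notation and Preliminaries

Throughout, $(\mathcal Z,\rho)$ is a compact metric space of diameter $\Delta>0$, and $\mathcal H$ is a measurable space of outputs. For a function $p$ on $\mathcal H$, write $p^{\otimes n}(h_{1:n})=\prod_{i=1}^n p(h_i)$. We keep $L,\ell,\lambda$ as above, take $0^0=1$, and set

$$
t=e^\epsilon,\qquad c=\cosh(\epsilon/2)=\frac{1+t}{2\sqrt t}.
$$

**Definition (Approximate Differential Privacy; Dwork et al., 2006).** A randomized learner $\mathcal M:\mathcal Z^N\to\mathcal H$ is $(\epsilon,\delta)$-DP if

$$
\mathbb P[\mathcal M(\mathcal D)\in S]\le e^\epsilon\,\mathbb P[\mathcal M(\mathcal D')\in S]+\delta
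$$

whenever $S$ is measurable and $\mathcal D,\mathcal D'$ differ in one record.

## 3 Data Reconstruction as a Privacy Game

We use the game of Mukherjee and Lokam. A dataset $\mathcal D_-$ of $N-1$ records is public. For a target $z\in\mathcal Z$, let $P_z$ be the law of $\mathcal M(\mathcal D_-\cup\{z\})$. The adversary receives $n$ independent draws $h_{1:n}$ from $P_z$ and returns a point $\mathcal A(h_{1:n})\in\mathcal Z$. Its worst-case risk and the value of the game are

$$
R(\mathcal A)=\sup_{z\in\mathcal Z}\ \mathbb E_{h_{1:n}\sim P_z^{\otimes n}}\big[\rho(\mathcal A(h_{1:n}),z)^2\big],
\qquad
\mathcal V(\mathcal M,n)=\inf_{\mathcal A}R(\mathcal A).
$$

The adversary *attains the threshold* $\beta$ if $R(\mathcal A)\le\beta^2$. It may be randomized. In that case, every integral over $\mathcal H^n$ below also averages over its independent random seed.

## 4 Reconstruction Attacks against Differentially Private Learners

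Our first statement is the formal lower bound of Mukherjee and Lokam, with the constant $1/4$ in place of the $1/8$ from their proof. It is proved in Section 5.1.

**Theorem 2 (Lower Bound for $(\epsilon,\delta)$-DP Learners).** *For every $\epsilon\ge0$, $\delta\in[0,1]$, $n\ge0$ and every $(\epsilon,\delta)$-DP learner $\mathcal M$,*

$$
\mathcal V(\mathcal M,n)\ \ge\ \frac{\Delta^2}{4}\left(\frac{2(1-\delta)}{e^\epsilon+1}\right)^n .
$$

Taking logarithms, an adversary that attains $\beta$ makes at least $(L-\ln4)/\ell$ queries. This is $\Omega(L/\ell)$ whenever $\beta/\Delta$ is at most a constant below $1/2$, and it is at least $L/(2\ell)$ for $\beta\le\Delta/4$. Such a restriction is necessary: on an interval, guessing the midpoint attains $\beta=\Delta/2$ with no queries.

The next two theorems settle optimality. They are proved in Appendices A.1 and A.2.

**Theorem 3 (Sharper Lower Bound).** *Under the hypotheses of Theorem 2,*

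$$
\mathcal V(\mathcal M,n)\ \ge\ \frac{\Delta^2}{4}\left(\frac{1-\delta}{\cosh^2(\epsilon/2)}\right)^n .
$$

**Theorem 4 (Upper Bound for $(\epsilon,\delta)$-DP Learners).** *Let $\mathcal Z$ have two points. For every $\epsilon\ge0$ and $\delta\in[0,1]$ there is an $(\epsilon,\delta)$-DP learner against which, for every $n$, a deterministic $n$-query adversary has*

$$
R(\mathcal A)\ \le\ \Delta^2\left(\frac{1-\delta}{\cosh(\epsilon/2)}\right)^n .
$$

As in the source paper, optimality is measured on the two-point space. Let $n^*$ be the least number of queries with which some adversary attains $\beta$ against some $(\epsilon,\delta)$-DP learner on that space. Appendix A.3 derives the following.

**Corollary 5 (Optimal Query Complexity).** *Let $\delta<1$, $(\epsilon,\delta)\ne(0,0)$ and $0<\beta\le\Delta/4$. Then*

$$
\left\lceil\frac{L}{4\lambda}\right\rceil\le n^*\le\left\lceil\frac{L}{\lambda}\right\rceil .
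$$

*Moreover, for each $\gamma\in(0,1/2]$:*

- *(a) If $\epsilon\ge\gamma$ or $\delta\ge\gamma\epsilon$, then $n^*=\Theta(\lceil L/\ell\rceil)$, with constants depending only on $\gamma$.*
- *(b) Otherwise, $n^*\ge\dfrac{1}{17\gamma}\cdot\dfrac{L}{\ell}$.*

*The lower bounds hold on every compact metric space.*

**Boundary Cases.** If $\delta=1$, Theorem 4 gives exact recovery from one query. If $\epsilon=\delta=0$ and $\beta<\Delta/2$, or if $\delta<1$ and $\beta=0$, Theorem 2 shows that no finite number of queries suffices.

### 4.1 Comparison to Prior Work

**Steps Removed.** The proof of Mukherjee and Lokam has five stages:

1. Markov's inequality turns risk into a tail probability.
2. A nearest-point rule turns the adversary into a test.
3. The test's error is bounded using total variation.
4. An optimal coupling reduces $n$ queries to one.
5. A linear program bounds the total variation of one query.

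One can shorten this by quoting Le Cam's two-point bound, the product inequality for $1-\mathrm{TV}$ (see Chatzikokolakis et al., 2020), and the total variation bound of Kairouz et al. (2015). That is the shortest earlier route we know, and it rests on three lemmas, each needing its own proof.

Section 5.1 invokes none of them. It writes down a common minorant of the two densities whose mass is given directly by the definition of DP. Passing to $n$ queries is then just multiplication.

**The Optimality Claim.** Letting $\gamma\to0$ in Corollary 5(b) shows that $L/\ell$ is not optimal up to a universal constant. For pure DP, for instance, $n^*\ge2L/\epsilon^2$ while $L/\ell\le2L/\epsilon$.

The discrepancy comes from the order of quantifiers. The formal upper bound in the source paper fixes the target $z$ before choosing the adversary, and the randomized adversary in its proof uses $z$ in its decision rule. Read that way, the statement holds trivially, since the constant adversary $\mathcal A\equiv z$ has no error. It then gives no bound on $\mathcal V$, which requires one adversary for all targets.

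The source paper also analyzes a majority adversary for $\epsilon\ge0.042$. Corollary 5(a) covers that range, as well as $(0,\delta)$-DP.

## 5 Proof Sketch

The idea is easiest to see for pure DP. If $p,q$ are the output densities for two targets, then $p+q\le(1+t)p$ and $p+q\le(1+t)q$. So $(p+q)/(1+t)$ lies below both densities, and its mass $2/(1+t)$ is exactly the base in Theorem 2. For $\delta>0$ we first clip $p$ and $q$, which costs each at most $\delta$ of its mass. The argument is short enough to give in full.

### 5.1 Reconstruction Lower Bound: Complete Proof of Theorem 2

Choose $x,y\in\mathcal Z$ with $\rho(x,y)=\Delta$. Let $p,q$ be densities of $P_x,P_y$ with respect to $\mu=P_x+P_y$. Integrals are taken against $\mu$ or $\mu^{\otimes n}$. Put

$$
u=\min(p,tq),\qquad v=\min(q,tp),\qquad w=\frac{u+v}{1+t}. \tag{1}
$$

Since $u\le p$ and $v\le tp$, we have $w\le p$. Symmetrically, $w\le q$. Privacy applied to the event $S=\{p>tq\}$ gives

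$$
\int u=1-P_x(S)+tP_y(S)\ge1-\delta,\qquad\text{and symmetrically}\qquad\int v\ge1-\delta. \tag{2}
$$

For any adversary $\mathcal A$, let $f=\rho(\mathcal A,x)$ and $g=\rho(\mathcal A,y)$. The triangle inequality gives $f+g\ge\Delta$, so $f^2+g^2\ge\Delta^2/2$. Hence

$$
2R(\mathcal A)\ \ge\ \int f^2p^{\otimes n}+\int g^2q^{\otimes n}\ \ge\ \int(f^2+g^2)\,w^{\otimes n}\ \ge\ \frac{\Delta^2}{2}\Big(\int w\Big)^n. \tag{3}
$$

By (2), $\int w\ge2(1-\delta)/(1+t)$, which proves the theorem. $\blacksquare$

### 5.2 The Optimal Rate: Proof Sketch of Theorems 3 and 4

For Theorem 3, we integrate $f+g\ge\Delta$ against the $n$-fold product of $\sqrt{uv}$ in place of $w$, and apply Cauchy–Schwarz. For Theorem 4, the learner is randomized response and the adversary picks the likelier target. Its error probability is at most $(\sum\sqrt{pq})^n$. Both bounds are governed by a geometric mean of densities, and their exponents agree to within a factor of two.

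## References

- S. Asoodeh and H. Zhang. Contraction of locally differentially private mechanisms. *IEEE Journal on Selected Areas in Information Theory*, 2024.
- B. Balle, J. Bell, A. Gascón and K. Nissim. The privacy blanket of the shuffle model. *CRYPTO*, 2019.
- B. Balle, G. Cherubin and J. Hayes. Reconstructing training data with informed adversaries. *IEEE Symposium on Security and Privacy*, 2022.
- L. D. Brown and M. G. Low. A constrained risk inequality with applications to nonparametric functional estimation. *Annals of Statistics*, 1996.
- M. Cairney-Leeming, S. Bombari and M. Mondelli. A sharp transition in data reconstruction under differential privacy. arXiv:2609.37344, 2026.
- K. Chatzikokolakis, G. Cherubin, C. Palamidessi and C. Troncoso. Bayes security: A not so average metric. arXiv:2011.03396, 2020.
- J. C. Duchi, M. I. Jordan and M. J. Wainwright. Local privacy and statistical minimax rates. *FOCS*, 2013.
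- J. C. Duchi and F. Ruan. A constrained risk inequality for general losses. arXiv:1804.08116, 2018.
- C. Dwork, K. Kenthapadi, F. McSherry, I. Mironov and M. Naor. Our data, ourselves: Privacy via distributed noise generation. *EUROCRYPT*, 2006.
- C. Guo, B. Karrer, K. Chaudhuri and L. van der Maaten. Bounding training data reconstruction in private (deep) learning. *ICML*, 2022.
- P. Kairouz, S. Oh and P. Viswanath. The composition theorem for differential privacy. *ICML*, 2015.
- P. Mukherjee and S. Lokam. On the query complexity of training data reconstruction in private learning. arXiv:2303.16372, 2023.
- T. Nuradha, I. George and C. Hirche. Information contraction under $(\varepsilon,\delta)$-differentially private mechanisms. arXiv:2601.16845, 2026.
- T. Steinke, M. Nasr and M. Jagielski. Privacy auditing with one (1) training run. arXiv:2305.08846, 2023.
- S. L. Warner. Randomized response: A survey technique for eliminating evasive answer bias. *Journal of the American Statistical Association*, 1965.
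- N. A. Warsi, A. Dasgupta and M. Hayashi. Quantum information ordering and differential privacy. arXiv:2511.01467, 2025.

## Appendix A: Analysis of the Optimal Rate

### A.1 Sharper Lower Bound: Proof of Theorem 3

For $\delta=1$ the claim coincides with Theorem 2, so assume $\delta<1$. Keep the notation of Section 5.1, and write $R=R(\mathcal A)$, $a=\int u$ and $b=\int v$. By (2), $a,b\ge1-\delta$.

Since $t\ge1$, we have $u\le\min(t^2p,tq)=tv$, and likewise $v\le tu$. Therefore

$$
0\le(tv-u)(tu-v)=(1+t)^2uv-t(u+v)^2,
$$

which says that $\sqrt{uv}\ge(u+v)/(2c)$. Integrating gives $\int\sqrt{uv}\ge(a+b)/(2c)\ge\sqrt{ab}/c$.

Let $U=u^{\otimes n}\le p^{\otimes n}$ and $V=v^{\otimes n}\le q^{\otimes n}$. By $f+g\ge\Delta$ and Cauchy–Schwarz,

$$
\begin{aligned}
\Delta\left(\frac{\sqrt{ab}}{c}\right)^n
&\le\int(f+g)\sqrt{UV}\\
&\le\Big(\int f^2U\int V\Big)^{1/2}+\Big(\int g^2V\int U\Big)^{1/2}\\
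&\le\sqrt R\,\big(b^{n/2}+a^{n/2}\big).
\end{aligned}
$$

Dividing by $(ab)^{n/2}$ gives

$$
\Delta c^{-n}\le\sqrt R\,\big(a^{-n/2}+b^{-n/2}\big)\le2\sqrt R\,(1-\delta)^{-n/2}.
$$

Squaring and rearranging proves the claim. $\blacksquare$

### A.2 Reconstruction Upper Bound: Proof of Theorem 4

Let $\mathcal Z=\{x,y\}$ and $\mathcal H=\{1,2,3,4\}$. Define the probability vectors

$$
p=\Big(\delta,\ \tfrac{(1-\delta)t}{1+t},\ \tfrac{1-\delta}{1+t},\ 0\Big),\qquad
q=\Big(0,\ \tfrac{1-\delta}{1+t},\ \tfrac{(1-\delta)t}{1+t},\ \delta\Big).
$$

The learner samples from $p$ if its input contains more copies of $x$ than $\mathcal D_-$ does, and from $q$ otherwise. Thus $P_x=p$ and $P_y=q$. Each vector is at most $t$ times the other except at one output, where it has mass $\delta$. So the learner is $(\epsilon,\delta)$-DP.

The adversary returns $x$ if $p^{\otimes n}(h_{1:n})\ge q^{\otimes n}(h_{1:n})$, and $y$ otherwise. Its error probabilities at the two targets sum to

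$$
\sum_{h_{1:n}}\min\big(p^{\otimes n},q^{\otimes n}\big)\ \le\ \Big(\sum_h\sqrt{p(h)q(h)}\Big)^n=\Big(\frac{1-\delta}{c}\Big)^n .
$$

Each error costs $\Delta^2$, which gives the bound. $\blacksquare$

### A.3 Optimal Query Complexity: Proof of Corollary 5

Theorem 4 gives risk at most $\Delta^2e^{-n\lambda}$, so $n^*\le\lceil L/\lambda\rceil$.

For the lower bound, note that $(1-\delta)/c^2\ge e^{-2\lambda}$. By Theorem 3, attaining $\beta$ on any compact space forces $2n\lambda\ge L-\ln4$. As $L\ge\ln16$, the right side is at least $L/2$, so $n\ge L/(4\lambda)$.

**(a)** If $\epsilon\ge\gamma$, then $\lambda\ge\ln\cosh(\epsilon/2)\ge(\epsilon/\gamma)\ln\cosh(\gamma/2)$, because $\ln\cosh$ is convex and vanishes at $0$. If $\delta\ge\gamma\epsilon$, then $\lambda\ge-\ln(1-\delta)\ge\gamma\epsilon$. In both cases

$$
\lambda\le\ell=\lambda+\epsilon/2\le C_\gamma\lambda
$$

for a constant $C_\gamma$ depending only on $\gamma$, and (a) follows.

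**(b)** Here $\epsilon<\gamma$ and $\delta<\gamma\epsilon\le1/4$. Using $\ln\cosh s\le s^2/2$, then $-\ln(1-\delta)\le2\delta$, and finally $\epsilon\le2\ell$, we get

$$
\lambda\le\frac{\epsilon^2}{8}+2\delta\le\frac{17}{8}\gamma\epsilon\le\frac{17}{4}\gamma\ell .
$$

Hence $n^*\ge L/(4\lambda)\ge L/(17\gamma\ell)$. $\blacksquare$

## Appendix B: Related Literature

The $n$-query game and the bound in Theorem 2 are due to Mukherjee and Lokam (2023), who build on Balle et al. (2022) and Guo et al. (2022). Cairney-Leeming et al. (2026) study the related question of how reconstruction depends on dimension under concentrated DP.

The ingredients of our proofs have earlier sources:

- Display (3) is the integral form of Le Cam's two-point argument, with $w^{\otimes n}$ replacing the minimum of the two product densities.
- Extracting a component common to several output laws is Doeblin's minorization idea. In privacy it appears as the "blanket" of Balle et al. (2019).
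- Clipping densities is a standard way to relate approximate DP to pure DP; see Steinke et al. (2023, Lemma 5.5). The same pair $u,v$ appears in Warsi et al. (2025, Lemma 6).
- The Cauchy–Schwarz step in Appendix A.1 is a symmetric relative of the constrained risk inequalities of Brown and Low (1996) and Duchi and Ruan (2018).
- Appendix A.2 applies the classical Bhattacharyya bound to the four-output version of randomized response (Warner, 1965) used by Kairouz et al. (2015) and by the source paper.

The $\epsilon^{-2}$ scaling for small $\epsilon$ is familiar from local privacy (Duchi et al., 2013; Asoodeh and Zhang, 2024), and Nuradha et al. (2026) give contraction inequalities for $\delta>0$. The rate in Corollary 5 can also be obtained from the optimal composition theorem of Kairouz et al. (2015) together with binomial tail estimates. Our contribution is to combine $u$ and $v$ directly, through $(u+v)/(1+t)$ and $\sqrt{uv}$, so that both reconstruction lower bounds follow without those results.
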